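# Exact speeds of smooth and likelihood estimation for compactly supported mixtures of power series distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patilea and Rolin (1995) proposed an absolutely continuous competitor, the ENB estimator, to the maximum likelihood estimator (MLE) of the mixing distribution in a mixture of power series distributions (PSD's). They proved weak consistency and left open how fast the two estimators recover the distribution function. We settle this for mixing densities that are supported on a compact interval, continuous on it and positive inside it. The PSD family is infinitely divisible with regularly decaying coefficients, as in the Poisson, Hermite and negative binomial cases.

In the first part we find the Kolmogorov–Smirnov error of the MLE with its exact constant. Its order is $\ln\ln n/\ln n$ for Poisson mixtures. For negative binomial mixtures its order is $1/\ln n$ and the constant is an elliptic integral.

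In the second part we show that tuning cannot make the ENB estimator better. With any diverging number of components up to $n/\ln^5n$, its error is asymptotically at least that of the MLE, with equality for the recommended number. Moreover, its total variation distance to the truth tends to one. So its consistency cannot be strengthened to consistency of the density.

## 1 Introduction

Half a century ago Simar (1976) showed that the nonparametric MLE of a Poisson mixing distribution has finitely many atoms. This is unwelcome when the true mixing distribution has a density, and smooth substitutes have been sought since. We examine the one introduced by Patilea and Rolin (1995) (PR from now on).

The data $X_1,\dots,X_n$ are independent, with probabilities

$$q_k=\int_\Theta p_\theta(k)\,Q_0(d\theta),\qquad p_\theta(k)=a_k\theta^k/a(\theta),\qquad k\ge0. \tag{1.1}$$

Here $a(\theta)=\sum a_k\theta^k$ is known and has radius of convergence $R$, and $Q_0$ is unknown. The ENB (Empirical Nonparametric Bayesian) estimator maximizes the likelihood over mixtures of $L(n)$ natural conjugate priors. A component of weight $\pi$ is given the precision of a posterior based on $n\pi$ observations.

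PR proved that this estimator converges weakly. In their simulations, with $n\le100$, it generally estimated the distribution function more accurately than the MLE. They ended by proposing to determine and compare the two speeds of convergence.

We do this under the hypotheses H1–H3 of section 2. These require an infinitely divisible family with regular coefficients, and a density $g$ of $Q_0$ that is continuous on its support $[\alpha,\beta]\subset[0,R)$ and positive inside it. Section 2 deals with the MLE. For Poisson mixtures it gives, in probability,

$$\frac{\ln n}{\ln\ln n}\;d_{K-S}(\hat Q_{MLE},Q_0)\longrightarrow\pi\max_\theta g(\theta)\sqrt{(\theta-\alpha)(\beta-\theta)}. \tag{1.2}$$

It also gives the corresponding limit for the other families. No estimator whose fitted probabilities have Hellinger error $n^{-1/2+o(1)}$ can asymptotically do worse.

Section 3 contains the main result, for $L(n)\to\infty$ with $L(n)\le n/\ln^5n$. The ENB estimator puts almost all its mass on a set of vanishing Lebesgue measure. Its Kolmogorov–Smirnov error is that of the MLE if $L(n)$ is at least an explicit threshold, and is larger by an explicit factor otherwise. This is not built into the definition. If $L(n)=\sqrt n$, for instance, equal weights give components of width about $n^{-1/4}$ at spacing about $n^{-1/2}$. Such smooth mixtures are available, and it is the likelihood that rejects them.

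The closest earlier result is due to Miao et al. (2021). For Poisson mixtures with a known bounded support, they showed that the Wasserstein risk of the MLE has the minimax order $\ln\ln n/\ln n$. That is a worst case statement, with unspecified constants. Zhang (1995) and Roueff, Rydén (2005) obtained rates for kernel and projection estimators. Nearly parametric Hellinger rates for the fitted probabilities are given by Patilea (2001), Balabdaoui, Besdziek, Wang (2025) and Han, Martínez León, Qian (2026). Kim (2026) studies a different gamma smoothing of the MLE. For the MLE, the order of our lower bound already follows from the known bounds on its support size. To our knowledge the exact constants, and all the statements on the ENB estimator, are new.

Several ideas are borrowed.

- The upper bound rests on the Chebyshev–Markov–Stieltjes inequalities. For moments and quadrature in mixture problems see Lindsay, Basak (2000) and Wu, Yang (2020).
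- Counting atoms through the complex zeros of the directional derivative is the method of Polyanskiy, Wu (2020).
- The equidistribution of zeros is obtained in the manner of Blatt, Saff, Simkani (1988).
- The singular value estimate is a form of classical results on widths of analytic classes (Fisher, Micchelli (1980)).

## 2 The speed of the MLE in PSD's mixture models

Take $a_0=1$. Let $\Theta=[0,R]$ if $a(R)<\infty$ and $\Theta=[0,R)$ otherwise. The following hypotheses are in force throughout. The first is that of PR.

**H1:** *$b(\theta)=\ln a(\theta)=\sum_{l\ge1}b_l\theta^l$ for $|\theta|<R$, with $b_1>0$ and all $b_l\ge0$.*

**H2:** *If $R<\infty$, then $a_k^{1/k}\to1/R$. If $R=\infty$, then $\ln(1/a_k)$ is regularly varying of index one.*

**H3:** *$Q_0$ has a density $g$ which vanishes outside $I=[\alpha,\beta]$, where $0\le\alpha<\beta<R$. The density is continuous on $I$ and positive on $(\alpha,\beta)$.*

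For a finite measure $G$ write $p_G(k)=\int p_\theta(k)\,G(d\theta)$. The log-likelihood is $\ell_n(Q)=\sum_i\ln p_Q(X_i)$. The observed proportions are $p_n=(p_{n,k})$, and $M_n=\max X_i$. Put

$$\delta_Q(\theta)=Q([0,\theta])-Q_0([0,\theta]),\qquad d_{K-S}(Q,Q_0)=\sup|\delta_Q|.$$

The limits are expressed through

$$\Pi(\theta)=(\theta-\alpha)(\beta-\theta)\Big(1-\frac\theta R\Big)\Big(1-\frac{\alpha\theta}{\beta R}\Big),\qquad A=\int_\alpha^\beta\frac{d\theta}{\sqrt\Pi},\qquad A'=\int_\beta^R\frac{d\theta}{\sqrt{|\Pi|}}.$$

If $R=\infty$, the last two factors of $\Pi$ equal one and $A'$ is not used. On $I$ define

$$\omega(d\theta)=\frac{d\theta}{A\sqrt{\Pi(\theta)}},\qquad w=\frac{dQ_0}{d\omega}=A\,g\sqrt\Pi, \tag{2.1}$$

and set $w=0$ elsewhere. The function $w$ is continuous. Finally, let $k_n=\min\{k: a_k\beta^k\le1/n\}$ and

$$N_n=k_n\ \text{ if }R=\infty,\qquad N_n=\frac{\ln n}{2\kappa}\ \text{ with }\kappa=\frac{\pi A'}{2A}\ \text{ if }R<\infty. \tag{2.2}$$

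Roughly, $N_n$ is the number of moments of $Q_0$ that the data determine.

We collect some elementary facts. Below, $c$ and $C$ are positive constants that may change, and $o(1)$ terms are uniform in $k$ and $\theta$.

By H3, $q_k=a_k\beta^ke^{o(k)}$. By H2, $-\ln(a_k\beta^k)$ is regularly varying of index one. Also $k_n\sim\ln n/\ln(R/\beta)$ if $R<\infty$, and $k_n=o(\ln n)$ if $R=\infty$. The uniform convergence theorem and Potter's bounds (Bingham, Goldie, Teugels (1987), section 1.5) give, for bounded $k/k_n$ and bounded $x\ge0$,

$$a_k\beta^k=n^{-k/k_n+o(1)},\qquad q_k=n^{-k/k_n+o(1)},\qquad \sum_{k\ge xk_n}a_k\beta^k\le n^{-x+o(1)}. \tag{2.3}$$

The same holds with $\beta+o(1)$ in place of $\beta$. If $Q_n\to Q_0$ weakly, then $p_{Q_n}(k)\ge c^{k+1}a_k$. Hence, for $k\le2k_n$,

$$p_{Q_n}(k)\ge n^{-C},\qquad\text{and}\qquad p_{Q_n}(k)\ge n^{-o(1)}q_k\ \text{ if }R=\infty. \tag{2.4}$$

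The Hellinger distance $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ and the Kullback–Leibler divergence satisfy (see Birgé, Massart (1998))

$$H^2(p,p')\le KL(p,p')\le C\Big(1+\ln\max_k\frac{p(k)}{p'(k)}\Big)H^2(p,p'). \tag{2.5}$$

Our statements are invariant under a change of scale of $\theta$. When $R<\infty$ we therefore assume in the proofs that $\beta R=1$. Then

$$a_k=\beta^{k+o(k)},\qquad q_k=a_k^2e^{o(k)},\qquad\beta^{k_n}=n^{-1/2+o(1)},\qquad e^{-\kappa N_n}=n^{-1/2}. \tag{2.6}$$

Let $\chi(z)=(\pi/A)\int_\alpha^z\Pi^{-1/2}$ and $J=-\cos\chi$. The map $J$ is increasing on $[0,R)$, takes $I$ onto $[-1,1]$, and takes $\omega$ to the arcsine law. It is affine if $R=\infty$.

If $R<\infty$, the Schwarz–Christoffel map $\chi$ takes the upper half plane onto the rectangle $(0,\pi)\times(0,2\kappa)$. By inversion symmetry, the upper half disc goes to the lower half of this rectangle. So $J$ is analytic in $|z|<R$. It maps the unit disc conformally onto $E_\kappa$, the interior of the ellipse with foci $\pm1$ and sum of semi-axes $e^\kappa$.

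Write $\|P\|=\max_{[-1,1]}|P|$. We use two theorems of Bernstein, valid for every $\kappa'>0$:

- A polynomial $P$ of degree $d$ is bounded by $e^{\kappa'd}\|P\|$ on $E_{\kappa'}$.
- A function analytic and bounded by one in $E_{\kappa'}$ is within $Ce^{-\kappa'd}$, on $[-1,1]$, of a polynomial of degree $d$.

The proofs of all lemmas are in the Appendix. The first bounds the error of any distribution that fits the probabilities well.

**LEMMA 2.1** *Let $0<\tau\le1$, and let $Q_n$ be probability measures on $\Theta$ with $H(p_{Q_n},q)\le n^{-\tau/2+o(1)}$. Then $\tau N_n|\delta_{Q_n}|\le w+o(1)$, uniformly on $\Theta$.*

The second shows that such a bound is attained when $Q_n$ has few clusters. The error is then a sawtooth.

**LEMMA 2.2** *Let $m=m_n\to\infty$, and suppose that $Z_n=2m\,\delta_{Q_n}$ satisfies $|Z_n|\le w+o(1)$ uniformly. Suppose also that $Q_n(U_n)\to1$, where $U_n\subset I$ is a union of $O(m)$ disjoint closed intervals, possibly points, of total length $o(1)$. Let $\xi_n$ put mass $1/m$ at the left end of each interval.*

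*a) Every weak limit $\xi$ of $\xi_n$ satisfies $\xi\ge\omega$.*

*b) If there are at most $(1+o(1))m$ intervals, then $\xi_n\to\omega$ and*

$$\sup|Z_n|\to\max w,\qquad\int_I|Z_n|\,d\theta\to\frac12\int_Iw\,d\theta .$$

It remains to count clusters. For $R<\infty$ the support bound $[M_n/2]+1$ is too large. We need a direction in which no mixture can follow the noise in the data.

**LEMMA 2.3** *Let $R<\infty$. There is $c_0>0$ such that, with probability tending to one, there exist a number $\sigma=n^{-1/2+o(1)}$, a function $\varphi$ on $I$ and a sequence $e(k)$ with the following properties.*

*a) $\int\varphi\,dQ_0=0$, $\int|\varphi|\,dQ_0\le1$, and $\sigma q_ke(k)=\int\varphi(\theta)p_\theta(k)\,Q_0(d\theta)$ for all $k$.*

*b) $|e(k)|\le n^{1/2+o(1)}$ for all $k$, and $|e(k)|\le n^{1/2-c_0}$ for $k\le2k_n$.*

*c) $\sum_ke(k)p_\theta(k)\ge-\frac14n^{-1/2}$ for all $\theta\in\Theta$, whereas $\sum_ke(k)p_{n,k}\le-n^{-1/2}$.*

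By (2.3), $E\,H^2(p_n,q)\le\sum_k\min(1/n,2q_k)=O(\ln n/n)$, and $M_n/k_n\to1$ in probability. So there are events of probability tending to one on which, with nonrandom $o(1)$ terms,

$$H(p_n,q)\le n^{-1/2}\ln n,\qquad M_n=(1+o(1))k_n, \tag{2.7}$$

and on which the conclusion of Lemma 2.3 holds if $R<\infty$. We call a sequence of samples taken from these events *regular*. To prove a convergence in probability, it suffices to prove it along every regular sequence.

Let $\Gamma$ be a measure on $\Theta$ of mass less than one. We call $Q^*=G^*+\Gamma$ a *restricted maximizer* if $G^*$ maximizes $\ell_n(G+\Gamma)$ among the measures $G$ on $I$ of mass $1-\Gamma(\Theta)$. Write $p^*_k=p_{Q^*}(k)$ and

$$v_k=\frac{p_{n,k}}{p^*_k},\qquad r_k=v_k-1,\qquad S(\theta)=\sum_kv_kp_\theta(k),\qquad h=\max_IS-S .$$

The first order condition (Lindsay (1983)) says that $h$ vanishes on the support of $G^*$. Since $\ln x\le x-1$, every competitor $G$ satisfies

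$$\ell_n(Q^*)-\ell_n(G+\Gamma)\ge n\int h\,dG. \tag{2.8}$$

**LEMMA 2.4** *Along a regular sequence, let $Q^*$ be restricted maximizers with $\Gamma(\Theta)\to0$ and $H(p^*,q)\le n^{-1/2+o(1)}$. Suppose that*

$$p^*_k\ge n^{-1-o(1)}\quad\text{for every observed value }k. \tag{2.9}$$

*Then:*

*a) $|r_k|\le n^{o(1)}\min\{1,(nq_k)^{-1/2}\}$ for all $k$, and $p_k^*\ge n^{-o(1)}q_k$ for observed $k$;*

*b) $G^*$ has at most $(1+o(1))N_n/2$ support points;*

*c) the set $\{\theta\in I: h(\theta)\le n^{-5/4}\}$ is covered by at most $(1+o(1))N_n/2$ closed intervals of total length $o(1)$.*

**PROPOSITION 2.5** *Under H1–H3, in probability,*

$$N_n\,d_{K-S}(\hat Q_{MLE},Q_0)\to\max w,\qquad N_n\int_I|\delta_{\hat Q_{MLE}}|\,d\theta\to\frac12\int_Iw\,d\theta .$$

*Moreover, the measure with mass $2/N_n$ at each atom of $\hat Q_{MLE}$ in $I$ converges weakly to $\omega$, in probability.*

**Proof:** Take a regular sequence and write $\hat p=p_{\hat Q_{MLE}}$. By (2.5) and (2.7),

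$$H^2(p_n,\hat p)\le KL(p_n,\hat p)\le KL(p_n,q)\le n^{-1+o(1)}.$$

So Lemma 2.1 applies with $\tau=1$. The MLE is a restricted maximizer, with $\Gamma$ its part outside $I$, and $\Gamma(\Theta)\to0$.

We check (2.9). If $R=\infty$, it follows from (2.3), (2.4) and (2.7). Let $R<\infty$. The MLE satisfies $S\le1$ on $\Theta$, so $\hat p(k)\ge n^{-1}\sup_\theta p_\theta(k)$ for observed $k$. By H2 this supremum is $e^{-o(k)}=n^{-o(1)}$.

Lemma 2.4 b) now allows us to apply Lemma 2.2 b), with $m=N_n/2$ and $U_n$ the set of atoms in $I$.

Q.E.D.

## 3 The speed of the smooth estimator

Let $D(u,s)$ be the distribution on $\Theta$ with density proportional to $\theta^{s-1}e^{-ub(\theta)}$. Fix $u_0,s_0>0$, put $\mu(\theta)=\theta b'(\theta)$, and write

$$D_{\nu,\theta}=D(u_0+\nu,\ s_0+\nu\mu(\theta)).$$

An ENB estimator $\hat Q_{ENB}$ is any maximizer of $\ell_n$ over

$$\mathcal P_{L(n),t_n}=\Big\{\sum_{l=1}^{L(n)}\pi_lD_{n\pi_l,\theta_l}\ :\ \pi_l\ge0,\ \sum\pi_l=1,\ 0\le\theta_l\le t_n\Big\}. \tag{3.1}$$

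Suppose that $L(n)\to\infty$ and $t_n\uparrow R$ almost surely. Since $E[X_1\ln(X_1+1)]<\infty$ under H3, Proposition 3.3 of PR states that $\hat Q_{ENB}\to Q_0$ weakly, almost surely.

Two approximation results are needed. Put $x_n=(\ln n)^{-5/4}$. We call a quantity *negligible* if it is $O(n^{-C})$ for every $C$.

**LEMMA 3.1** *a) Uniformly for $0\le\theta\le\beta$ and $\ln^4n\le\nu\le n$, the mass of $D_{\nu,\theta}$ outside $[\theta-x_n,\theta+x_n]$ is negligible.*

*b) Let $G$ be a measure on $I$ with mass in $[1/2,1]$ and with $m=O(\ln n)$ support points. There is a measure $\tilde G=\sum\pi_lD_{n\pi_l,\theta_l}$ of the same mass, with at most $m$ terms and all $\theta_l\in I$, such that*

$$|p_{\tilde G}(k)-p_G(k)|\le n^{-1+o(1)}q_k\quad(k\le2k_n),\qquad\sum_{k>2k_n}p_{\tilde G}(k)\le n^{-2+o(1)}.$$

For a measure $G$ on $I$, Gauss quadrature provides a measure $G^{(m)}$ on $I$, with at most $m$ atoms, that gives the same integrals to $1,J,\dots,J^{2m-1}$.

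**LEMMA 3.2** *Let $G(I)\le1$ and $2m=(\tau+o(1))N_n$ with $0<\tau<2$. For $k\le2k_n$, the difference $|p_{G^{(m)}}(k)-p_G(k)|$ is at most $n^{-\tau/2+o(1)}\sqrt{q_k}$ if $R<\infty$, and at most $n^{-\tau+o(1)}$ if $R=\infty$. In particular $H(p_{Q_0^{(m)}},q)\le n^{-\tau/2+o(1)}$.*

**PROPOSITION 3.3** *Assume H1–H3. Let $L(n)\to\infty$ and $t_n\uparrow R$ almost surely, and let $L(n)\le n/\ln^5n$ with probability tending to one. The following hold in probability for any sequence of ENB estimators.*

*a) $\sup_B|\hat Q_{ENB}(B)-Q_0(B)|\to1$.*

*b) If $2L(n)/N_n\to\lambda\in[0,\infty]$ in probability and $\tau=\min(\lambda,1)$, then*

$$N_n\,d_{K-S}(\hat Q_{ENB},Q_0)\to\frac{\max w}{\tau},$$

*the limit being infinite if $\tau=0$. If $\tau>0$, then also $N_n\int_I|\delta_{\hat Q_{ENB}}|\,d\theta\to(2\tau)^{-1}\int_Iw\,d\theta$.*

*c) Whether or not $L(n)/N_n$ converges, $d_{K-S}(\hat Q_{ENB},Q_0)\ge(1-o(1))\,d_{K-S}(\hat Q_{MLE},Q_0)$.*

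**Proof:** Write $\hat Q=\hat Q_{ENB}$ and $N=N_n$. We may add to the definition of a regular sequence the conditions on $L(n)$ and $t_n$, together with $d_{K-S}(\hat Q,Q_0)\to0$. Passing to subsequences, we may assume that $2L(n)/N\to\lambda$. Then c) follows from b) and Proposition 2.5.

*Step 1: the upper bound.* Let $\tau>0$. Apply Lemma 3.1 b) to $Q_0^{(m)}$, with $m=\min(L(n),\lceil N/2\rceil)$. By Lemma 3.2, the result is an element of $\mathcal P_{L(n),t_n}$ whose probabilities $\tilde p$ satisfy $H(\tilde p,q)\le n^{-\tau/2+o(1)}$. It converges weakly by Lemma 2.1. So (2.4), (2.5) and (2.7) give

$$KL(p_n,p_{\hat Q})\le KL(p_n,\tilde p)\le n^{-\tau+o(1)}. \tag{3.2}$$

By Lemma 2.1, $\tau N|\delta_{\hat Q}|\le w+o(1)$.

*Step 2: inner components.* Call a component of $\hat Q$ *inner* if $n\pi_l\ge\ln^4n$ and $\alpha+x_n\le\theta_l\le\beta-x_n$. Let $L'$ be the number of inner components, and let $\Gamma$ be the weighted sum of the others.

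We claim that $\Gamma(\Theta)\to0$. The components with $n\pi_l<\ln^4n$ weigh at most $1/\ln n$ together. Each remaining component of $\Gamma$ puts at least half of its mass outside $[\alpha+2x_n,\beta-2x_n]$. This follows from Lemma 3.1 a), because $D_{\nu,\theta}$ is stochastically increasing in $\theta$. Since $d_{K-S}(\hat Q,Q_0)\to0$, the claim follows.

The windows $[\theta_l-x_n,\theta_l+x_n]$ of the inner components therefore carry mass $1-o(1)$. If $L'=O(N)$, their total length tends to zero.

This settles the case $\lambda\le1$. Indeed a) is immediate. If $0<\lambda\le1$, then b) is Lemma 2.2 b) with $m=\lambda N/2$. If $\lambda=0$, summing over the windows gives $1-o(1)\le2L(n)\,d_{K-S}(\hat Q,Q_0)$.

Now let $\lambda>1$. By Lemma 2.2 and a diagonal argument, it suffices to prove the following for each $\epsilon\in(0,1)$:

$$\text{mass }1-o(1)\text{ of }\hat Q\text{ lies on at most }(1+\epsilon)N/2\text{ intervals in }I\text{ of total length }o(1). \tag{3.3}$$

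The windows do this if $L'\le(1+\epsilon)N/2$. So assume $L'>(1+\epsilon)N/2$.

Condition each inner component on its window, and let $\bar G$ be the weighted sum of the results. This is a measure on $I$, and $\bar G+\Gamma-\hat Q$ has negligible total variation. Let $Q^*=G^*+\Gamma$ be a restricted maximizer, which exists by compactness. By (2.4),

$$\ell_n(Q^*)\ge\ell_n(\bar G+\Gamma)\ge\ell_n(\hat Q)-1/n. \tag{3.4}$$

With (3.2), this gives $H(p^*,q)\le n^{-1/2+o(1)}$.

*Step 3: $Q^*$ satisfies (2.9).* For $R=\infty$ this again follows from (2.3), (2.4) and (2.7). For $R<\infty$ we free one component and spend it on the largest observations.

Let $m=\lceil(1+\epsilon/2)N/2\rceil$, so that $m\le L'-1$. Let $G_1$ be the multiple of $G^*$ whose mass is smaller by $1/n$. Apply Lemma 3.1 b) to $G_1^{(m)}$, and call the result $\tilde G_1$. Put $\Delta_k=p_{\tilde G_1}(k)-p_{G_1}(k)$ and $\gamma=\epsilon/5$. By Lemmas 3.1 and 3.2,

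$$\sum_k\Delta_k=0,\qquad|\Delta_k|\le n^{-1/2-\gamma}\sqrt{q_k}\quad(k\le2k_n),\qquad\sum_{k>2k_n}|\Delta_k|\le n^{-2+o(1)}.$$

The measure $Q^\sharp=\Gamma+\tilde G_1+n^{-1}D_{1,0}$ belongs to $\mathcal P_{L(n),t_n}$. The fixed distribution $D_{1,0}$ charges every left neighbourhood of $R$, so $p_{D_{1,0}}(k)=e^{-o(k)}$ by H2. Hence, for $k\le2k_n$,

$$p_{Q^\sharp}(k)\ge(1-2/n)p_k^*+\Delta_k+n^{-1-o(1)}.$$

Let $k'=(1-\gamma)k_n$. By (2.3), $\sum_{k>k'}|\Delta_k|\le n^{-1-\gamma/2+o(1)}$. So for $k>k'$ the term $\Delta_k$ is absorbed by the last term.

For $k\le k'$, the Hellinger bounds give $p^*_k/q_k\to1$ and $|r_k|\le n^{-1/2+o(1)}q_k^{-1/2}$. Thus $\sum_{k\le k'}v_k\Delta_k^2/p^*_k=o(1/n)$, and

$$\sum_{k\le k'}v_k\Delta_k=\sum_{k\le k'}r_k\Delta_k-\sum_{k>k'}\Delta_k=o(1/n).$$

Using $\ln(1+x)\ge x-x^2$ for small $x$, together with (3.4), we obtain

$$\frac1n\ge\ell_n(Q^\sharp)-\ell_n(Q^*)\ge-3+\sum_{k>k'}np_{n,k}\ln\Big(1+\frac{n^{-1-o(1)}}{p^*_k}\Big).$$

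Every term of the sum is nonnegative, and $np_{n,k}\ge1$ for observed $k$. This proves (2.9) for $k>k'$. For $k\le k'$ it holds because $p^*_k\sim q_k$.

*Step 4: conclusion.* By Lemma 2.4 b), $G^*$ has fewer than $L'$ atoms. Apply Lemma 3.1 b) to $G^*$ itself, and call the result $\tilde G$. Then $\tilde G+\Gamma\in\mathcal P_{L(n),t_n}$.

Now put $\Delta_k=p_{\tilde G}(k)-p_{G^*}(k)$. By Lemma 2.4 a), $|\Delta_k|/p^*_k\le n^{-1+o(1)}$ for observed $k$. Since $\sum\Delta_k=0$,

$$\ell_n(\tilde G+\Gamma)-\ell_n(Q^*)\ge n\sum_kr_k\Delta_k-n\sum_kp_{n,k}(\Delta_k/p^*_k)^2\ge-n^{-1/2+o(1)}.$$

But $\ell_n(\hat Q)\ge\ell_n(\tilde G+\Gamma)$. So (2.8) and (3.4) yield

$$\int h\,d\bar G\le n^{-3/2+o(1)}.$$

By Markov's inequality, $\bar G(h>n^{-5/4})\to0$. Lemma 2.4 c) gives (3.3).

Q.E.D.

PR recommend $L(n)=([M_n/2]+1)\wedge K(n)$, where $K(n)$ is the number of distinct observations. By (2.3) and (2.7), this choice has $2L(n)/k_n\to1$. Hence $\lambda=1$ if $R=\infty$.

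If $R<\infty$, then $\lambda=\kappa/\ln(1/\beta)$ in the scale $\beta R=1$. Here $\kappa$ is the modulus of the unit disc slit along $I$, a ring which contains the annulus $\beta<|z|<1$. So $\lambda\ge1$. In both cases the recommended ENB estimator has the same asymptotic error as the MLE.

## 4 Examples and concluding remarks

The following equivalents hold in probability under H3, both for the MLE and for the recommended ENB estimator.

For Poisson mixtures, $k_n\sim\ln n/\ln\ln n$, which gives (1.2). If $Q_0$ is uniform on any bounded interval, the Kolmogorov–Smirnov error is equivalent to

$$\frac\pi2\,\frac{\ln\ln n}{\ln n}.$$

For Hermite mixtures $\ln(1/a_k)\sim\frac12k\ln k$, and the constant is halved.

For negative binomial mixtures $R=1$. Take $\alpha=0$, and let $\mathbf K$ be the complete elliptic integral of the first kind, as a function of the modulus. Then $A=2\mathbf K(\sqrt\beta)$ and $A'=2\mathbf K(\sqrt{1-\beta})$, and the error is equivalent to

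$$\frac{2\pi\,\mathbf K(\sqrt{1-\beta})}{\ln n}\ \max_\theta g(\theta)\sqrt{\theta(\beta-\theta)(1-\theta)}.$$

For the uniform distribution on $[0,1/2]$ this is about $5.11/\ln n$. The MLE then has asymptotically $\ln n/(2\pi)$ atoms in $I$, against $\ln n/(2\ln2)$ allowed by the support bound in Lemma 2.2 of PR. When $R=\infty$, that bound is asymptotically attained.

These speeds do not improve when $g$ is smoother. Those of kernel and projection estimators do (Zhang (1995), Roueff, Rydén (2005)). The slowness found here thus comes from maximizing the likelihood, and the smoothing in (3.1) does not remove it.

Our results are asymptotic and do not contradict the advantage that PR observed in small samples. They do not cover mixing densities with unbounded support, misspecified models, or $L(n)>n/\ln^5n$.

## A Appendix

### Proof of Lemma 2.1

Fix $0<\tau'<\tau$. We first find a measure $Q'\le Q_n$ such that

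$$\Big|\int P(J)\,d(Q'-Q_0)\Big|\le n^{-c}\|P\|\qquad\text{whenever }\deg P\le\tau'N_n. \tag{A.1}$$

Put $m_k(G)=p_G(k)/a_k=\int\theta^k/a(\theta)\,G(d\theta)$. With $H=H(p_{Q_n},q)$, we have

$$|m_k(Q_n)-m_k(Q_0)|\le(H^2+2H\sqrt{q_k})/a_k. \tag{A.2}$$

Let $R=\infty$, and take $\tau''\in(\tau',\tau)$. Since $C^{k_n}=n^{o(1)}$, (2.3) shows that (A.2) is at most $n^{-c}$ for $k\le\tau''k_n$. Let $\bar a$ be the Taylor polynomial of $a$ of degree $[(\tau''-\tau')k_n]$, and put $Q'=(\bar a/a)Q_n$. The polynomial $\bar aP(J)$ has degree at most $\tau''k_n$, and the absolute values of its coefficients sum to at most $C^{k_n}\|P\|$. Also $1-\bar a/a\le n^{-c}$ on $I$. This gives (A.1).

Let $R<\infty$, and put $d=[\tau k_n]$. By (2.6), the bound (A.2) for $k\le d$, and also $m_d(Q_0)$, are at most $n^{-\tau/2+o(1)}$. So the same holds for $m_d(Q_n)$. Let $Q'$ be the restriction of $Q_n$ to $[0,1]$. For $k\le d$ we have $0\le m_k(Q_n)-m_k(Q')\le m_d(Q_n)$. For $k>d$ we have $m_k(Q')\le m_d(Q_n)$ and $m_k(Q_0)\le m_d(Q_0)$. Thus

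$$\sup_k|m_k(Q')-m_k(Q_0)|\le n^{-\tau/2+o(1)}.$$

Apply Cauchy's estimate on a circle of radius slightly larger than one, and Bernstein's bound. For any $\eta>0$, the absolute values of the Taylor coefficients of $aP(J)$ sum to at most $Ce^{(\kappa+\eta)\tau'N_n}\|P\|$. With $\eta$ small this gives (A.1).

Taking $P=1$ shows that $Q_n-Q'$ has mass at most $n^{-c}$. Let $\nu$ and $\nu_0$ be the images of $Q'$ and $Q_0$ under $J$. The measure $\nu_0$ has a bounded density. Put $m=[\tau'N_n/2]$, fix $\eta>0$, and let $y=J(\theta)$ with $\theta\in I$.

Translate the interval $[-1-\eta,1+\eta]$ by $O(1/m)$ so that $y$ is one of its $m$ Chebyshev nodes. Let $\omega'$ be the arcsine law of the translated interval. The Markov–Stieltjes construction (Szegő (1975), section 3.41) gives polynomials of degree at most $2m-2$ with

$$P^-\le\mathbf 1_{(-\infty,y)}\le\mathbf 1_{(-\infty,y]}\le P^+\quad\text{on }\mathbb R.$$

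The two outer inequalities are equalities at the nodes, and $P^+-P^-=\Lambda^2$, where $\Lambda$ is the Lagrange polynomial of the node $y$. On the translated interval $|\Lambda(x)|\le\min\{2,C/(m|x-y|)\}$. In particular $\|P^\pm\|\le5$.

The Gauss–Chebyshev rule has weights $1/m$, and its $j$-th node is the $(2j-1)/(2m)$ quantile of $\omega'$. Therefore

$$\int(P^+-\mathbf 1_{(-\infty,y]})\,d\omega'=\int(\mathbf 1_{(-\infty,y)}-P^-)\,d\omega'=\frac1{2m}.$$

Both integrands lie between $0$ and $\Lambda^2$. So the region $|x-y|>\eta$ contributes $O(m^{-2})$ to their $\nu_0$-integrals. Also $d\nu_0/d\omega'\le w\circ J^{-1}+C\sqrt\eta$ on $[-1,1]$. Applying (A.1) to $P^\pm$, we get

$$2m\,|\delta_{Q_n}(\theta)|\le\sup_{|J(\theta')-J(\theta)|\le\eta}w(\theta')+C\sqrt\eta+o(1).$$

Let $\eta\downarrow0$ and $\tau'\uparrow\tau$. Outside $I$, use monotonicity and $w(\alpha)=w(\beta)=0$.

Q.E.D.

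### Proof of Lemma 2.2

Pass to a subsequence with $\xi_n\to\xi$. Let $\psi\ge0$ be continuously differentiable on $I\times\mathbb R$, and put $\Psi(\theta,z)=\int_0^z\psi(\theta,y)\,dy$. The total increment of $\Psi(\theta,Z_n(\theta))$ over $I$ is $O(1)$.

We have $dZ_n=2m(dQ_n-dQ_0)$, and both $Q_n(I\setminus U_n)$ and $Q_0(U_n)$ tend to zero. So the gaps of $U_n$ together contribute $-2m\int\psi(\theta,Z_n)\,dQ_0+o(m)$ to the increment. An interval of $U_n$ with left end $x$ contributes, jumps included, at most $\int_{-w(x)}^{w(x)}\psi(x,z)\,dz+o(1)$. Hence

$$\limsup\int\psi(\theta,Z_n(\theta))\,Q_0(d\theta)\le\frac12\int\!\!\int_{-w(\theta)}^{w(\theta)}\psi(\theta,z)\,dz\,\xi(d\theta). \tag{A.3}$$

Taking $\psi$ free of $z$ gives $w\omega\le w\xi$, which is a).

In case b), $\xi$ has mass at most one, so $\xi=\omega$. For bounded $\psi$, apply (A.3) to $\psi$ and to $\sup\psi-\psi$. It follows that, when $\theta$ has law $Q_0$, the pair $(\theta,Z_n(\theta))$ converges in law to $(\theta,w(\theta)V)$, with $V$ independent of $\theta$ and uniform on $[-1,1]$. Both limits follow, since $|Z_n|\le w+o(1)$ and $g>0$ inside $I$.

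Q.E.D.

### Proof of Lemma 2.3

Define $\mathcal T:L^2(Q_0)\to\ell^2(q)$ by $\mathcal T\varphi(k)=q_k^{-1}\int\varphi\,p_\theta(k)\,dQ_0$. Its adjoint is $\mathcal T^*e(\theta)=\sum_ke(k)p_\theta(k)$. The kernel $\sum_kp_\theta(k)p_{\theta'}(k)/q_k$ of $\mathcal T^*\mathcal T$ is continuous and symmetric on $I^2$. It is strictly totally positive by the Cauchy–Binet formula.

For such kernels (Gantmacher, Krein (2002), chapter IV) the eigenvalues are simple, $\sigma_0^2>\sigma_1^2>\dots>0$. Moreover, the normalized eigenfunction $\varphi_j$ has exactly $j$ zeros in $(\alpha,\beta)$, all of them sign changes. Here $\varphi_0=1$. The sequences $e_j=\mathcal T\varphi_j/\sigma_j$ are orthonormal, and $|e_j|\le\|\varphi_j\|_\infty/\sigma_j$. For $j\ge1$, the triple $(\sigma_j,\varphi_j,e_j)$ satisfies a).

*Signs.* The kernel $\theta^k$ is variation diminishing (Karlin (1968), chapter 5), so $e_j$ has at most $j$ sign changes. By Descartes' rule, $\mathcal T^*e_j$ has at most $j$ zeros in $(0,R)$. On $I$ it equals $\sigma_j\varphi_j$, so it has no zeros besides those of $\varphi_j$ in $(\alpha,\beta)$. For even $j$ we can thus choose the sign so that it is nonnegative outside $I$. Then

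$$\mathcal T^*e_j\ge-\sigma_j\|\varphi_j\|_\infty\quad\text{on }\Theta. \tag{A.4}$$

*Sizes.* For $f=\mathcal T^*e$ write $\|f\|_*=\|e\|_{\ell^2(q)}$. If $af=\sum f_kz^k$, then $\|f\|_*^2=\sum f_k^2q_k/a_k^2$. By (2.6), for $r<1<r'<R$,

$$c\max_{|z|\le r}|f|\le\|f\|_*\le C\max_{|z|\le r'}|f|.$$

Bernstein's theorems then give, for each $\eta>0$ and with $P$ of degree at most $d$,

$$\|P(J)\|_*\le Ce^{(\kappa+\eta)d}\|P\|,\qquad\inf_P\max_I|f-P(J)|\le Ce^{-(\kappa-\eta)d}\|f\|_* .$$

We also have $\|P\|\le Ce^{\eta d}\|P(J)\|_{L^2(Q_0)}$. To see this, use Nikolskii's inequality on a slightly smaller interval, where $g$ is bounded below, and then Bernstein's growth bound.

The minimax principle now yields $\sigma_j=e^{-(\kappa+o(1))j}$. Since $\|\varphi_j\|_*=1/\sigma_j$, approximating $\varphi_j$ with $d=2j$ yields $\|\varphi_j\|_\infty=e^{o(j)}$. So for $j\sim N_n$ we have $\sigma_j=n^{-1/2+o(1)}$ and $|e_j|\le n^{1/2+o(1)}$.

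Let $j\sim N_n$, $k\le2k_n$ and $d=[\eta\ln n]$. Truncating the Chebyshev series of $x^k$ gives $P$ of degree at most $d$ with $\|P\|\le1$ and $\|x^k-P\|\le2e^{-d^2/(4k_n)}\le n^{-c}$ (Newman, Rivlin (1976)). The function $f=P(\theta/\beta)/a(\theta)$ has $\|f\|_*\le C^{d+1}$. Hence, for $\eta$ small,

$$\Big|\int\varphi_jf\,dQ_0\Big|\le\sigma_j\|f\|_*\le n^{-1/4}.$$

It follows that

$$|e_j(k)|=\frac{a_k\beta^k}{\sigma_jq_k}\Big|\int\varphi_j(\theta)\frac{(\theta/\beta)^k}{a(\theta)}\,dQ_0\Big|\le n^{1/2-c_0},$$

for some $c_0>0$. This proves b).

*Choice of $j$.* Let $j_n$ be the least integer such that $\sigma_j\|\varphi_j\|_\infty\le\frac14n^{-1/2}$ for all $j\ge j_n$. Then $j_n\sim N_n$. Fix $s$ and consider the first $s$ even indices $j\ge j_n$.

Truncating $e_j$ to $k\le2k_n$ changes its mean by at most $n^{-3/2+o(1)}$ and the covariances by at most $n^{-1+o(1)}$. With probability tending to one it changes no $e_j(X_i)$. By b) and Lindeberg's theorem, the $s$ variables $\sqrt n\sum_ke_j(k)p_{n,k}$ are asymptotically independent and standard normal. The probability that all of them exceed $-1$ tends to $\Phi(1)^s$, where $\Phi$ is the normal distribution function.

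Let $s\to\infty$ slowly with $n$. With probability tending to one, one of these indices satisfies the second inequality of c). The first is (A.4).

Q.E.D.

### Proof of Lemma 2.4

a) Let $\rho_n=n^{-1/2+o(1)}$ bound the Hellinger distances between $p_n$, $p^*$ and $q$. Then $|\sqrt{v_k}-1|\le\rho_n/\sqrt{p_k^*}$. With (2.9) this gives $|r_k|\le n^{o(1)}$ for all $k$, since $r_k=-1$ for unobserved $k$. If $\sqrt{q_k}\ge2\rho_n$, then $p^*_k\ge q_k/4$ and $|r_k|\le6\rho_n/\sqrt{q_k}$. Otherwise $q_k\le n^{-1+o(1)}$, and both claims follow from what precedes and (2.9).

*Proof of b) and c) for $R=\infty$.* Put $d=M_n+1$ and $F=ah$. Then $F$ is $(\max_IS)\,a$ minus a polynomial of degree less than $d$. Also $\max_IS\ge v_0p_\beta(0)\ge c$. So on $I$,

$$F^{(d)}/d!\ge c\,a_d=n^{-1+o(1)}.$$

By Rolle's theorem, $F$ takes each value at most $d$ times on $I$, counting multiplicity. Its zeros inside $I$ are at least double, and $d\sim N_n$. This proves b).

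Likewise the set $V=\{\theta\in I:F\le a(\beta)n^{-5/4}\}$, which contains the set in c), has at most $d/2+1$ components. Let $l>0$ be its length. Choose $y_0<\dots<y_d$ in $V$ with $y_j-y_i\ge(j-i)l/d$. The divided difference of $F$ at these points gives

$$n^{-1+o(1)}\le a(\beta)\,n^{-5/4}\sum_{j=0}^d\frac{(d/l)^d}{j!\,(d-j)!}\le a(\beta)\,n^{-5/4}(2e/l)^d .$$

As $d=o(\ln n)$, we get $l\to0$.

*Proof of b) and c) for $R<\infty$.* We first show that

$$\max_{|z|\le1}|h|\le n^{-1/2+o(1)},\qquad\max_Ih\ge n^{-1-o(1)}. \tag{A.5}$$

We have $S(z)-1=a(z)^{-1}\sum r_ka_kz^k$, and $|1/a(z)|\le a(1)$ on the unit disc by H1. By a) and (2.6), $\sum|r_k|a_k\le n^{-1/2+o(1)}$. This gives the first bound.

For the second, take $\sigma,\varphi,e$ from Lemma 2.3, and let $\sum'$ denote summation over $k\le2k_n$. Since $v_k=0$ beyond this range,

$$-\frac1\sigma\int h\varphi\,dQ_0=\sum{}'v_kq_ke(k)=\sum{}'\big[p_{n,k}-p_k^*+q_k-r_k(p^*_k-q_k)\big]e(k). \tag{A.6}$$

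We treat the four terms in turn.

- The first is at most $-n^{-1/2}$.
- The third is at most $n^{-3/2+o(1)}$ in absolute value, because $\sum_kq_ke(k)=0$.
- The fourth is at most $n^{-1/2-c_0+o(1)}$ in absolute value. Indeed a) and $|p^*_k-q_k|\le\rho_n^2+2\rho_n\sqrt{q_k}$ give $|r_k(p^*_k-q_k)|\le n^{-1+o(1)}$.
- For the second, we show that $\sum'p^*_ke(k)\ge-(\frac14+o(1))n^{-1/2}$.

Fix $\theta_1<R$ with $(\theta_1/R)^{k_n}=n^{-c_0/2+o(1)}$. The Hellinger bound gives $\sum_{k\ge k_n}p^*_k\le n^{-1+o(1)}$. For $\theta\le\theta_1$, H2 gives

$$\sum_{k>2k_n}p_\theta(k)\le n^{-c_0/2+o(1)}p_\theta(k_n).$$

By Lemma 2.3 b) and c), the part of $Q^*$ on $[0,\theta_1]$ therefore contributes at least $-\frac14n^{-1/2}-n^{-1/2-c_0/2+o(1)}$ to $\sum'p^*_ke(k)$. By stochastic monotonicity,

$$Q^*(\theta>\theta_1)\le\sum_{k\ge k_n}p^*_k\big/p_{\theta_1}(k_n)\le n^{-1+c_0/2+o(1)}.$$

So the rest of $Q^*$ contributes at most $n^{-1/2-c_0/2+o(1)}$ in absolute value.

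Thus (A.6) is eventually below $-\frac12n^{-1/2}$. Hence $\max_Ih\ge\frac12\sigma n^{-1/2}$, and (A.5) is proved.

Fix $r\in(\beta,1)$. Let $\mathcal Z$ be the set of zeros of $h$ in $|z|\le r$, with multiplicity. Write

$$h=Bh_1,\qquad B(z)=\prod_{y\in\mathcal Z}\frac{z-y}{1-\bar yz}.$$

By the maximum principle $|h_1|\le n^{-1/2+o(1)}$ in the unit disc. So (A.5) gives

$$\max_I|B|\ge n^{-1/2-o(1)}=e^{-(\kappa+o(1))N_n}. \tag{A.7}$$

Each factor of $B$ is at most $1-c$ in modulus on $I$, so $\#\mathcal Z=O(N_n)$. Let $\zeta_n$ put mass $1/N_n$ at each zero, and let $\zeta$ be a weak limit. The support points of $G^*$ inside $I$ are zeros of order at least two. Lemmas 2.1 and 2.2 a), with $m=N_n/2$, therefore give $\zeta\ge\omega$.

Consider the potentials

$$W^\zeta(z)=\int\ln\Big|\frac{z-y}{1-\bar yz}\Big|\,\zeta(dy).$$

The function $|\mathrm{Im}\,\chi|-\kappa$ is harmonic in the disc off $I$ and vanishes on the unit circle. Its normal derivative on each side of $I$ is $\pi/(A\sqrt\Pi)$. Hence it equals $W^\omega$. So $W^\omega$ is continuous and equals $-\kappa$ on $I$.

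If $\zeta\ne\omega$, then $\sup_IW^\zeta<-\kappa$. By upper semicontinuity of the kernel,

$$\limsup\max_IN_n^{-1}\ln|B|\le\sup_IW^\zeta$$

along the subsequence, which contradicts (A.7). Thus $\zeta_n\to\omega$. In particular $\#\mathcal Z\sim N_n$, which proves b), and $\max_I|B|=n^{-1/2+o(1)}$.

By (A.5), $|h_1|$ is at least $n^{-1/2-o(1)}$ at some point of $I$. It is at most $n^{-1/2+o(1)}$ and free of zeros in $|z|<r$. Harnack's inequality for $\ln|h_1|$ gives $|h_1|\ge n^{-1/2-o(1)}$ on all of $I$. So the set in c) is contained in

$$V=\{\theta\in I:|B(\theta)|\le n^{-5/8}\}.$$

On $I$ the rational function $B$ is real and does not change sign, because $h\ge0$ and $h_1\ne0$. Its degree is at most $\#\mathcal Z$, so $V$ has at most $\#\mathcal Z/2+1$ components.

Finally, $N_n^{-1}\ln|B|$ is at most $-\kappa+o(1)$ on $I$ and at most $-5\kappa/4$ on $V$, whereas

$$\int N_n^{-1}\ln|B|\,d\omega=\int W^\omega\,d\zeta_n\to-\kappa .$$

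So $\omega(V)\to0$, and the length of $V$ tends to zero.

Q.E.D.

### Proof of Lemma 3.1

a) The density of $D_{\nu,\theta}$ with respect to $D(u_0,s_0)$ is proportional to $e^{-\nu\phi(x)}$, where

$$\phi(x)=\int_\theta^x\frac{\mu(y)-\mu(\theta)}{y}\,dy .$$

Fix $y_0>0$ with $\beta+y_0<R$. Since $\mu'\ge b_1$, we have $\phi(x)\ge c\min(|x-\theta|,y_0)^2$. On $[\theta,\theta+1/\nu]$ we have $\nu\phi\le C$, so the normalizing constant is at least $n^{-C}$. Hence

$$D_{\nu,\theta}(|x-\theta|\ge y)\le n^Ce^{-c\nu y^2},\qquad y\le y_0. \tag{A.8}$$

Take $y=x_n$ and note that $\nu x_n^2\ge(\ln n)^{3/2}$.

b) Let $\mathcal W=[\theta-x_n,\theta+x_n]\cap\Theta$. By (A.8), $\int_{\mathcal W}(x-\theta)^2\,dD_{\nu,\theta}\le C\ln n/\nu$.

Put $u=u_0+\nu$ and $s=s_0+\nu\mu(\theta)$, and integrate the derivative of $x^se^{-ub(x)}$ over $\mathcal W$. After normalization the boundary terms are negligible, by the bounds used in a). So $\int_{\mathcal W}(\mu(x)-s/u)\,dD_{\nu,\theta}$ is negligible. Since $s/u=\mu(\theta)+O(1/\nu)$, a Taylor expansion of $\mu$ gives

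$$\Big|\int_{\mathcal W}(x-\theta)\,dD_{\nu,\theta}\Big|\le C\ln n/\nu .$$

On $\mathcal W$, the first two derivatives of $x\mapsto p_x(k)$ are at most $C(k+1)^2a_k(\beta+x_n)^k$. For $k\le2k_n$ this is $n^{o(1)}q_k$. Thus

$$|p_{D_{\nu,\theta}}(k)-p_\theta(k)|\le n^{o(1)}q_k/\nu .$$

Now move every atom of $G$ lighter than $n^{-1}\ln^4n$ to the heaviest one. This changes $p_G(k)$ by at most $n^{-1+o(1)}q_k$ for $k\le2k_n$. Then replace each remaining atom, of weight $\pi_l$ at $\theta_l$, by $\pi_lD_{n\pi_l,\theta_l}$. Each of these $O(\ln n)$ replacements also costs at most $n^{-1+o(1)}q_k$. The tail bound follows from a) and (2.3).

Q.E.D.

### Proof of Lemma 3.2

It suffices to approximate $\theta\mapsto p_\theta(k)$ on $I$ by a polynomial in $J$ of degree $d=2m-1$.

If $R<\infty$, the function $z^k/a(z)$ is bounded by $a(1)$ on the unit disc. As a function of $J(z)$ it is analytic in $E_\kappa$. By Bernstein's theorem and (2.6), the error is at most

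$$Ca_ke^{-\kappa d}\le n^{-\tau/2+o(1)}\sqrt{q_k}.$$

If $R=\infty$, H1 shows that the Taylor coefficients of $1/a=e^{-b}$ are bounded in absolute value by those of $a$. By (2.3), truncating the Taylor series of $p_\theta(k)$ at degree $d$ leaves an error of at most

$$a_k\beta^k\sum_{j>d-k}a_j\beta^j\le n^{-\tau+o(1)}.$$

For the last assertion, bound $(\sqrt p-\sqrt q)^2$ by $(p-q)^2/q$ in the first case and by $|p-q|$ in the second. Use (2.3) for $k>2k_n$.

Q.E.D.
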